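# How Long Can the Window Be? The Mode-Myriad Is Rate-Optimal in Symmetric α-Stable Noise Exactly When lim sup N^α < 2e²/3

Claude

*Autonomous unpublished manuscript*

The *mode-myriad* is the sample that minimizes the product of its distances to the other samples. It is known to be the limit of the α-stable maximum likelihood location estimator when α → 0 with the window size N fixed. We ask how long the window can be before this optimality is lost. For i.i.d. symmetric α-stable noise, with N → ∞ and α allowed to vary, we prove that the mode-myriad attains the best rate of any shift-equivariant estimator if and only if lim sup N^α < 2e²/3. When α → 0 and N^α tends to a limit above this threshold, we find the optimal rate. The best nonrandom tuning of the myriad then misses it by a factor of order α^(−1/4), and the mode-myriad by a factor at least exponential in 1/α. We also find the limit law of the mode-myriad whenever N^α has a limit greater than 1. For fixed α, it is Chernoff's law at the cube-root rate.

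**Keywords and phrases:** myriad filters, mode-myriad, alpha-stable distributions, window size, cube-root asymptotics, Hellinger distance.

## 1. INTRODUCTION

Gonzalez and Arce [1] support myriad filtering with three optimality points in the α-stable family. Two of them, the Gaussian and Cauchy points, hold for every window size. The third is a limit: with the samples held fixed, the maximum likelihood estimator tends to the mode-myriad as α → 0. The same estimator was later adopted in the theory of zero-order statistics [2]. It is attractive because it needs no knowledge of α or of the dispersion. A designer, however, faces a small positive α and must choose N, and the limit does not say for which N the estimator can be trusted.

Existing large-sample theory does not settle this. Efficient estimation in stable noise [3, 4] is understood for fixed α. The results on the myriad in generalized-t noise [5] and on nonconvex $L_p$ costs [6] also keep the noise law fixed. Cressie's small-α limit [7] describes typical samples, whereas the location information lies in the rare samples near the center. The finite-sample bounds of Compton and Valiant [8] lose powers of log N, and in our problem log N can be of order 1/α. Wang and Gao [9] remove such losses under a hazard rate condition that excludes algebraic tails. We know of no earlier convergence rate or limit law for the mode-myriad, even at fixed α.

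In this paper, we show that the answer is governed by $N^\alpha$, with the threshold
$$\lambda_*=2e^2/3\approx4.926.$$
The reason, developed in Section 2, is that a very impulsive stable density has a different shape at each magnification. A longer window resolves a finer scale, so the peak looks first like a pole, then like a cusp, and finally like a smooth maximum. Section 3 bounds the error of the myriad in all these regimes. Section 4 proves optimality below the threshold, and Section 5 gives the limit laws. Section 6 shows that, as α → 0, no nonrandom tuning restores optimality at or above the threshold.

Several tools are borrowed. Estimation at a fixed pole or cusp is classical [10, 11], and $\lambda_*$ is where the apparent cusp reaches the order 1/2 that separates singular from regular models. We use the cube-root methods of Chernoff [12] and Kim and Pollard [13], Le Cam's testing bounds and one-step correction [14], and the representation of Brownian motion by a logarithmic kernel [15].

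## 2. THE MYRIAD AND THE STABLE PEAK

### 2.1. Estimators and rates

Let $Z_1,\dots,Z_N$ be independent copies of a variable $Z$ with characteristic function $\phi(\omega)=e^{-|\omega|^\alpha}$, $0<\alpha\le2$. Its density $f$ is smooth, even, and decreasing on $(0,\infty)$. The true location is taken to be 0. For dispersion $\gamma$, all lengths below are multiplied by $\gamma^{1/\alpha}$.

Put $\ell_k(y)=\frac12\log(k^2+y^2)$ and $L_k(\beta)=\sum_i\ell_k(Z_i-\beta)$. Let $L_k^*(\beta)$ be the same sum with one sample nearest to $\beta$ omitted.

**Definition 1** (myriad and mode-myriad [1]). For $k>0$, the myriad $\hat\beta_k$ is any measurable minimizer of $L_k$. The mode-myriad $\hat\beta_0$ is the sample $Z_j$ that minimizes $\prod_{i\ne j}|Z_i-Z_j|$, with ties broken by index.

For $k>0$ we have $L_k^*\le L_k-\log k$, with equality at the samples. Hence, for every $k\ge0$,
$$L_k^*(\hat\beta_k)\le L_k^*(Z_j),\qquad j=1,\dots,N.\tag{1}$$

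Limits are taken along a sequence of pairs $(\alpha,N)$ with $N\to\infty$. The parameter $k$ is always nonrandom, but may depend on the pair. We write $A\lesssim B$ if $A\le CB$ for all large $N$, with $C$ independent of $N$ and of the running variables, and $A\asymp B$ if this holds both ways.

**Definition 2** (rate optimality). An estimator $T$ *has rate* $\rho$ if $T=O_P(\rho)$. It is *rate-optimal* if it has every rate that some shift-equivariant estimator has. The competitors may use α and γ.

We call $\rho$ a *barrier* if
$$\lim_{\varepsilon\to0}\ \limsup_{N}\ \sup_T\ \Pr(|T|<\varepsilon\rho)=0,$$
where $T$ ranges over shift-equivariant estimators. An estimator that has a barrier as a rate is rate-optimal.

Until Proposition 5, we assume that α converges and that $N^\alpha\to\lambda\in[1,\infty]$. A finite λ forces α → 0.

### 2.2. A close look at the peak

The identity $\ell_k(y)-\log k=\int_0^\infty(1-\cos\omega y)e^{-k\omega}\,d\omega/\omega$ gives the mean cost
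$$D_k(\beta)=E[\ell_k(Z-\beta)-\ell_k(Z)]=\int_0^\infty(1-\cos\omega\beta)e^{-k\omega}\phi(\omega)\frac{d\omega}{\omega}.\tag{2}$$
This extends to $k=0$ by monotone convergence. We have $0\le D_k\le D_0$, and $D_0$ increases with $|\beta|$ by unimodality. For $a=1,2$, define
$$m_a(x)=\int_0^\infty w^ae^{-w}\phi(w/x)\frac{dw}{w},\qquad J(x)=\frac{m_2(x)^2}{m_1(x)},\qquad s(x)=\alpha x^{-\alpha}.$$
We will see that $NJ(x)$ acts as the signal-to-noise ratio of the cost at scale $x$.

The function $m_a$ increases, $m_a(x)/x^a$ decreases, and $m_1(x)=E[x^2/(x^2+Z^2)]$. With $p(x)=\Pr(|Z|\le x)$, the monotonicity of $\phi$ and $f$ gives
$$\phi(1/x)\lesssim m_2(x)\le m_1(x)\le1,\qquad 2xf(x)\le p(x)\le2m_1(x)\le4p(x).\tag{3}$$
Also $m_2(x)\le3\int_0^1w\phi(w/x)\,dw$. Restricting (2) to $\omega\le1/x$ therefore yields
$$D_k(\beta)\gtrsim m_2(x)\qquad\text{for }k\le x\le|\beta|\le2x.\tag{4}$$

For $\alpha<1$ we can write $\phi(\omega)=Ee^{-|\omega|S}$ with $S$ positive stable. Then
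$$f(y)=\frac1\pi E\frac{S}{S^2+y^2},\qquad m_2(y)=E\frac{y^2}{(y+S)^2},\qquad D_k'(b)=E\frac{b}{(k+S)^2+b^2}.\tag{5}$$

**Property 1** (local power law). *Let $s(x)\to s\in(0,\infty]$, with $\alpha\to0$ if $s<\infty$. Suppose that $g(w)/w^a\to g_0$ as $w\to0$, and that $|g(w)|\le C\min(w^a,w^b)$ for some $b\in[0,a]$ with $b<s$. Then*
$$\frac1{m_a(x)}\int_0^\infty g(w)\phi(w/x)\frac{dw}w\ \to\ \begin{cases}\Gamma(a-s)^{-1}\int_0^\infty g(w)w^{-s-1}dw,&s<a,\\ g_0,&s\ge a.\end{cases}$$
*Moreover,*
$$m_a(x)\sim\Gamma(a-s)\,\phi(1/x)\ \ (s<a),\qquad m_a(x)\sim\Gamma(1+a/\alpha)\,x^a/a\ \ (s>a).\tag{6}$$

*Proof.* We have
$$\frac{\phi(w/x)}{\phi(1/x)}=\exp\Big\{-s(x)\frac{w^\alpha-1}{\alpha}\Big\}\le w^{-s(x)},\tag{7}$$
and the ratio tends to $w^{-s}$. Dominated convergence settles the case $s<a$.

If $s\ge a$, Fatou's lemma gives $\phi(1/x)=o(m_a(x))$. Apply this at $x/\varepsilon$ and use $m_a(x/\varepsilon)\le\varepsilon^{-a}m_a(x)$ to get $\phi(\varepsilon/x)=o(m_a(x))$. By (7) at $x/\varepsilon$, the range $w>\varepsilon$ contributes $o(m_a(x))$ both to the integral and to $m_a(x)$. On $w\le\varepsilon$, the ratio $g(w)/(w^ae^{-w})$ is close to $g_0$ when ε is small. Finally, $g(w)=w^a$ gives the second part of (6). □

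Write $s_a=\min(s,a)$. Under the same conditions, for fixed $u>0$,
$$\frac{m_a(ux)}{m_a(x)}\to u^{s_a},\qquad\frac{J(ux)}{J(x)}\to u^{2s_2-s_1},\qquad\frac{m_2(x)}{m_1(x)}\to1-s_1,\tag{8}$$
$$\frac{D_0(ux)}{m_2(x)}\to c_su^{s_2},\qquad\frac{xf(ux)}{m_1(x)}\to\frac{\sin(\pi s_1/2)}{\pi}u^{s_1-1}.\tag{9}$$
Here $c_s=\pi/[2\Gamma(2-s)\Gamma(1+s)\sin(\pi s/2)]$ for $s<2$, and $c_s=1/2$ for $s\ge2$.

Only the last limit is not a direct substitution. The choice $g(w)=2(1-\cos uw)/(\pi w)$ gives
$$\frac{E(u-|Z|/x)_+}{m_1(x)}\to\frac{2\sin(\pi s_1/2)}{\pi s_1(1+s_1)}u^{1+s_1}.$$
The left side is convex in $u$ and its derivative is concave, so the limit may be differentiated twice. Both sides of the last limit in (9), extended evenly, have integral 1 against $du/(1+u^2)$. By Scheffé's lemma, that limit also holds in $L^1(du/(1+u^2))$.

These statements hold along all subsequences. When α → 0, the limits (8) and (9) are therefore uniform while $s(x)$ stays bounded away from 0. Note also that $\pi f(0)=\Gamma(1+1/\alpha)$.

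### 2.3. The scale resolved by a window

The function $J$ is continuous, with limits 0 at 0 and 1 at ∞. Let $r$ be the largest solution of
$$NJ(r)=1.$$
Define an increasing bijection $\Lambda:[0,\infty]\to[1,\infty]$ by
$$\Lambda(s)=e^s\ \ (s\le1),\qquad\Lambda(s)=e^{2s-1}/s\ \ (1\le s\le2),\qquad\Lambda(s)=(es)^3/16\ \ (s\ge2).$$
Put $t=\Lambda^{-1}(\lambda)$. The threshold $\lambda_*$ corresponds to $t=3/2$.

**Property 2** (resolved scale). *Let $\lambda>1$. Then $s(r)\to t$. There are $\eta\in(0,1]$ and a scale $y_0$, with $r=o(y_0)$, such that*

(a) *$J(y)\gtrsim(y/x)^\eta J(x)$ for $x\le y\le y_0$;*

(b) *$yf(y)\asymp yf(2y)\asymp m_1(y)$ for $y\le y_0$;*

(c) *$NJ(y)\gtrsim N^{1/3}$ for $y\ge y_0$.*

*When $\alpha\to0$, we take $y_0$ such that $s(y_0)=c_0=\frac14\min(1,\log\lambda)$.*

*Proof.* Let α → 0 and $s(x)\to s$. By (6) and Stirling's formula, $m_a(x)^\alpha$ tends to $e^{-s}$ for $s<a$, and to $(a/(es))^a$ for $s>a$. Monotonicity extends this to $s=0,a,\infty$. Hence
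$$J(x)^{-\alpha}\to\Lambda(s),\tag{10}$$
where for $s=\infty$ we use $J\le m_2$. Since $J(r)^{-\alpha}=N^\alpha$, every limit point of $s(r)$ equals $t$. As $t>c_0$, we get $r=o(y_0)$.

By (8), there is an η with $J(2x)\ge2^\eta J(x)$ for all $x\le y_0$ and large $N$. Since $J$ varies by a bounded factor on each interval $[x,2x]$, (a) follows. Part (b) follows from (9). For $y\ge y_0$, (3) gives $J(y)\gtrsim\phi(1/y_0)^2=e^{-2c_0/\alpha}\ge N^{-1/2-o(1)}$, which proves (c).

If α has a positive limit, then (3) forces $r\to0$, so $s(r)\to\infty=t$. Now (8) and (9) hold with $s=\infty$ along every sequence $x\to0$. Any small enough constant $y_0$ then satisfies (a)–(c). □

## 3. THE MYRIAD COST: DRIFT AGAINST FLUCTUATION

### 3.1. Removing the singularities

Let $\Xi=L_k^*-ND_k$. For small $k$ the cost dips sharply at every sample. We control the dips by comparing with a cost whose parameter is at least the spacing of the samples.

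**Property 3** (fluctuations). *Let $k\ge0$, $n=Nm_1(x)\ge1$, and $B=\{u:\varepsilon\le|u|\le M\}$. If $\varepsilon=0$, assume $xf(0)\le Km_1(x)$. Put $h=\max(k,x/n)$ and $G(u)=L_h(xu)-EL_h(xu)$. Then*
$$E|G(u)-G(u')|^4\le Cn^2|u-u'|^2\qquad(u,u'\in B).\tag{11}$$
*The oscillation of $\Xi(xu)-G(u)$ on $B$ is at most $\zeta+\log(1+\min_i|Z_i|/x)$, where $E\zeta^4\le Cn$. The constants depend only on $\varepsilon,M,K$.*

*Proof.* Use $x$ as the unit of length, so that $n=NE(1+Z^2)^{-1}$. Let $\delta=\varepsilon/2$, or $\delta=1$ if $\varepsilon=0$. By unimodality or by assumption, $Nf\le Cn$ within distance δ of $B$. Thus, if $F\ge0$ and $F(v)\le A/(1+v^2)$ outside that neighborhood,
$$N\,EF(Z)\le Cn\Big(A+\int F\Big).\tag{12}$$

Take $F(v)=\ell_h(v-u)-\ell_h(v-u')$ and $\Delta=|u-u'|$. We have $|F|\le\big|\log|v-u|-\log|v-u'|\big|$, so (12) gives
$$N\,E|F(Z)|^j\le Cn\Delta,\qquad j=2,3.\tag{13}$$
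Also $|F|\le\Delta/h\le n\Delta$, so $N\,EF(Z)^4\le Cn^2\Delta^2$. The fourth moment formula for an i.i.d. sum now gives (11).

Next put $\chi(y)=\frac12\log(1+4/(ny)^2)$, so that $0\le\ell_h(y)-\ell_k(y)\le\chi(2y)$. By (12),
$$N\,E\chi(Z-u)^j\le C\qquad\text{for }1\le j\le4,\ \operatorname{dist}(u,B)\le\delta/2.\tag{14}$$
In particular, $0\le EL_h-EL_k\le C$ on $B$. Let $Z_i$ be the sample nearest to $u$, at distance $d$. It remains to control
$$L_h(u)-L_k^*(u)=\ell_h(d)+R(u),\qquad R(u)=\sum_{l\ne i}(\ell_h-\ell_k)(Z_l-u)\ge0.$$
The first term satisfies $0\le\ell_h(d)-\log h\le\log[n(1+M)(1+\min_l|Z_l|)]$.

If $d\le\delta/2$, the inequality $2|Z_l-u|\ge|Z_l-Z_i|$ gives $R(u)\le R_i=\sum_{l\ne i}\chi(Z_l-Z_i)$. For $Z_i$ within δ/2 of $B$, (14) gives $E(R_i^4\mid Z_i)\le C$. The expected number of such samples is at most $Cn$, so the largest of these $R_i$ has fourth moment at most $Cn$.

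If $d>\delta/2$, then $R(u)\le Cn^{-2}\sum_l(1+Z_l^2)^{-1}$, which has a bounded fourth moment. □

By the Kolmogorov–Chentsov theorem, (11) makes $n^{-1/2}G$ stochastically equicontinuous on $B$ and gives $E\operatorname{osc}_BG\le C\sqrt n$.

### 3.2. The size of the error

**Proposition 1.** *Let $\lambda>1$ and $\max(k,r)\le x=o(y_0)$. Then $\hat\beta_k=O_P(x)$. In particular, the mode-myriad has rate $r$.*

*Proof.* Let $x_j=2^jx$ and $B_j=\{x_j\le|\beta|\le x_{j+1}\}$. Fix $l$. By Property 2(a) and (b), the expected number of samples in $B_l$ is at least a constant times $Nm_1(x_l)\ge NJ(x_l)\gtrsim2^{l\eta}$. So the event $\mathcal A$ that $B_l$ contains a sample $Z^*$ has probability close to 1 when $l$ is large.

On $\mathcal A$, Property 3 bounds the oscillation of Ξ over $B_0\cup\dots\cup B_j$ by a variable $\Omega_j$ with
$$E\Omega_j\le C_l(j+1)\sqrt{Nm_1(x_j)}.$$
If also $\hat\beta_k\in B_j$ with $j>l$, then (1) gives $N[D_k(\hat\beta_k)-D_k(Z^*)]\le\Omega_j$.

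By (9), $D_k(Z^*)\le C_lm_2(x)$. By (4) and (8), the bracket is therefore at least a constant times $m_2(x_j)$ for all $j\ge j_0$, once $j_0$ is large enough. Markov's inequality gives
$$\Pr(\mathcal A,\ \hat\beta_k\in B_j)\le C_l(j+1)/\sqrt{NJ(x_j)},\qquad j\ge j_0.$$
The shells with $x_j\le y_0$ contribute at most $C_l\sum_{j\ge j_0}(j+1)2^{-j\eta/2}$.

For the other shells, note that $\Pr(|Z|>y)\le2(1-m_1(y))\le4y^{-\alpha}$. Thus $|\hat\beta_k|\le\max_i|Z_i|\le N^{2/\alpha}$, except with probability at most $4/N$. We also have $1/N\le m_1(r)\le\Gamma(1+1/\alpha)r$ and $1/\alpha=O(\log N)$. Hence only $O(\log^2N)$ shells matter. By Property 2(c), those beyond $y_0$ contribute $O(N^{-1/6}\log^4N)$. Let $N$, $j_0$, and $l$ tend to infinity, in that order. □

## 4. SHORT WINDOWS: OPTIMALITY OF THE MODE-MYRIAD

### 4.1. A bound for all estimators

Let $V(\theta)$ be the total variation distance between the laws of the whole window at locations 0 and θ. For a shift-equivariant $T$,
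$$\Pr(|T|<x)\le\Pr(|T-2jx|<x)+V(2jx).$$
The events on the right are disjoint. Averaging over $j=0,\dots,q-1$ gives
$$\Pr(|T|<x)\le\frac1q+\sup_{0\le\theta\le2qx}V(\theta).\tag{15}$$

**Property 4** (information bound). *Let $\alpha\to0$ and $\lambda>1$. For $0\le\theta\le x\le y_0/2$,*
$$V(\theta)^2\lesssim N\int_0^{y_0}\min(1,x/y)^2J(y)\frac{dy}y.$$

*Proof.* The Hellinger bound gives $V(\theta)^2\le N\|\sqrt{f(\cdot-\theta)}-\sqrt f\|_2^2$. Split $\sqrt f=g_1+g_2$, with $g_1=\min(\sqrt f,\sqrt{f(x)})$. Shifting by θ changes $g_1$ by at most $x\|g_1'\|_2$ in norm. It changes $g_2$ by at most $2\|g_2\|_2\le4\|yg_2'\|_2$, by Hardy's inequality. Hence
$$V(\theta)^2\lesssim N\int_0^\infty\min(x,y)^2\frac{f'(y)^2}{f(y)}dy.$$

Differentiating (5) gives $y^2|f'(y)|\le m_2(y)$ and $y|f'(y)|\le2f(y)$. The first inequality and Property 2(b) give $f'^2/f\lesssim J(y)/y^3$ on $(0,y_0]$. The second inequality, with (8), gives
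$$\int_{y_0}^\infty\frac{f'^2}f\le\frac{4f(y_0)}{y_0}\lesssim\frac{J(y_0)}{y_0^2}\lesssim\int_{y_0/2}^{y_0}\frac{J(y)}{y^3}dy.\qquad\square$$

### 4.2. Optimality below the threshold

**Proposition 2.** *If $1\le\lambda<\lambda_*$, the mode-myriad is rate-optimal. If also $\lambda>1$, then $r$ is a barrier.*

*Proof.* Suppose first that $\lambda>1$, so that $0<t<3/2$. On $[r,y_0]$, the exponent $2s_2-s_1$ in (8) stays bounded away from 2. After decreasing η if necessary, we obtain
$$NJ(ru)\lesssim\max(u^\eta,u^{2-\eta})\qquad(ru\le y_0).$$
Property 4 gives $V(\theta)^2\lesssim\varepsilon^\eta$ for $0\le\theta\le\varepsilon r$ and $\varepsilon\le1$. By (15), $r$ is a barrier, and Proposition 1 completes this case.

Now let $\lambda=1$. For fixed $K$, define $y_K$ by $Np(y_K)=K$. Then $s(y_K)\to0$. Otherwise (3) and (6) would give $K\lesssim Ne^{-c/\alpha}\to0$ along a subsequence, for some $c>0$.

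Let $y\ge y_K$ and $z=y/100$. By (7) and dominated convergence, $m_1(2z)\sim m_1(z)$ uniformly in $y$. Since $m_1(2z)-m_1(z)\gtrsim zf(z)$, we get $zf(z)=o(p(z))$, and hence $p(z)\sim p(y)$.

For $|v'|\le1/100$, let $\Psi(v)$ be the even part of $|(v-v')/(v-1)|^{1/2}-1$. Then $\Psi\le-3/4$ on $|v|\le1/100$, and $\int|\Psi|\le C$. Consequently, for $|y'|\le z$ and large $N$,
$$E\left|\frac{Z-y'}{Z\mp y}\right|^{1/2}\le1-\tfrac34p(z)+Cyf(z)\le1-\tfrac12p(y).$$
Condition on one sample at $y'$ and another at $\pm y$. By Markov's inequality, the second has a product of distances no larger than that of the first with probability at most $e^{-Np(y)/3}$.

The expected number of such pairs with $|y'|\le y_K/100$ and $y>y_K$ is thus at most $K\int_K^\infty e^{-v/3}dv$. The interval $[-y_K/100,\,y_K/100]$ contains no sample with probability $e^{-K}+o(1)$. Therefore
$$\limsup\Pr(|\hat\beta_0|>y_K)\le e^{-K}+3Ke^{-K/3}.\tag{16}$$

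The total variation distance for a single sample is $p(\theta/2)$. So $V(\theta)\le1-(1-K/N)^N$ for $0\le\theta\le2y_K$. Taking $q>2e^K$ in (15) shows that every shift-equivariant $T$ has $|T|\ge y_K/q$ with probability bounded away from 0. Every rate ρ of such an estimator thus satisfies $y_K=O(\rho)$ for each $K$. By (16), the mode-myriad also has rate ρ. □

## 5. THE LAW OF THE ERROR: FROM POISSON TO CHERNOFF

Put $n=Nm_1(r)$. The definition of $r$ gives $\sqrt n=Nm_2(r)=m_1(r)/m_2(r)$. By (8), $n\to(1-t)^{-2}$ if $0<t<1$, and $n\to\infty$ if $t\ge1$. So the number of samples competing for the output stays bounded in the first case and diverges in the second.

**Property 5** (Gaussian limit). *Let $t\ge1$ and $k/r\to\kappa<\infty$. Let $\mathcal E=\mathbb R$ if $t>1$, and $\mathcal E=\mathbb R\setminus\{0\}$ if $t=1$. Then $n^{-1/2}[\Xi(ru)-\Xi(r)]$ converges in law, locally uniformly on $\mathcal E$, to a continuous centered Gaussian process. Its increments have variance*
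$$\frac1\pi\int_{\mathbb R}[\ell_\kappa(v-u)-\ell_\kappa(v-u')]^2dv.\tag{17}$$

*Proof.* Apply Property 3 with $x=r$. When $t>1$, (6) permits $\varepsilon=0$. The remainder is $o_P(\sqrt n)$, and (11) gives tightness. The third moments in (13) give Lyapunov's condition.

It remains to identify the variances. We have $h/r\to\kappa$, and by (9) the function $rf(rv)/m_1(r)$ tends to $1/\pi$. It is bounded near $B$ and converges in $L^1(dv/(1+v^2))$. For the increment $F$ in (13), it follows that $n^{-1}N\,EF^2$ tends to (17). By (9) and (14), $N\,EF=O(\sqrt n)$, so the centering does not affect this limit. □

For $\kappa=0$, expression (17) equals $\pi|u-u'|$. Indeed, $\pi^{-1}\log|(v-u)/(v-u')|$ is, up to sign, the Hilbert transform of the indicator of an interval of length $|u-u'|$. Below, $W$ is two-sided standard Brownian motion, and $\mathcal C=\arg\min_u\{W(u)+u^2\}$ has Chernoff's law.

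**Proposition 3.** (i) *If $1<\lambda<e$, let $\{v_i\}$ be a Poisson process with intensity $\pi^{-1}(1-t)^{-2}\sin(\pi t/2)|v|^{t-1}$. Then $\hat\beta_0/r$ converges in law to the almost surely unique point $v_j$ that minimizes*
$$-\log|v_j|+\sum_{i\ne j}\log|1-v_j/v_i|.\tag{18}$$

(ii) *If $\lambda\ge e$, then $\hat\beta_0/r$ converges in law to $\arg\min_u\{\sqrt\pi\,W(u)+c_t|u|^{\min(t,2)}\}$.*

(iii) *If $\lambda>e^3/2$, and in particular for every fixed $\alpha\in(0,2]$,*
$$\left(\frac{N\,\Gamma(1+2/\alpha)^2}{16\pi\,\Gamma(1+1/\alpha)}\right)^{1/3}\hat\beta_0\ \Rightarrow\ \mathcal C.$$

*Proof.* (i) By the $L^1$ form of (9), the points $Z_i/r$ converge to the stated process on bounded sets. For these points, (18) differs from $L_0^*(Z_j)$ by a term independent of $j$.

For $|v_j|\le M$, the terms with $|v_i|>A\ge2M$ contribute at most $2M\sum_{|v_i|>A}|v_i|^{-1}$. By (3) and (7), the last sum has mean at most
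$$2\int_A^\infty Nm_1(ru)u^{-2}du\lesssim A^{s(r)-1}.$$
This is uniformly small for large $A$, and the same holds for the limit process. So the points in $[-M,M]$ converge jointly with their costs.

For Poisson points at $u\ne u'$, the cost difference is $\sum_i\log|(v_i-u)/(v_i-u')|$, summed over the other points. This variable has infinite Lévy measure, and hence no atoms [16, Theorem 27.4]. By the Mecke formula, ties have probability zero.

By Proposition 1, the probability that the best Poisson point in $[-M',M']$ lies outside $[-M,M]$ tends to 0 as $M\to\infty$, uniformly in $M'$. These events increase with $M'$. A global minimizer therefore exists, and it is the limit in law.

(ii) By Property 5 and (9), $n^{-1/2}[L_0^*(ru)-L_0^*(r)]$ converges to $Y(u)-Y(1)$, where $Y$ is the process in the statement. The drift converges locally uniformly because it is monotone in $|u|$.

The variable $\hat\beta_0/r$ is tight in $\mathcal E$, by Proposition 1 and, when $t=1$, Proposition 2. Let $(U,Y)$ be a joint subsequential limit. Since $n\to\infty$, for each $u\ne0$ some sample equals $r(u+o_P(1))$. By (1) and continuity, $U$ minimizes $Y$. A continuous Gaussian process with nondegenerate increments almost surely has at most one minimizer [13, Lemma 2.6], and this identifies $U$.

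(iii) By Brownian scaling, the limit in (ii) is $(4\pi)^{1/3}\mathcal C$. By (6), $r^3\sim4\Gamma(1+1/\alpha)/[N\Gamma(1+2/\alpha)^2]$. □

## 6. LONG WINDOWS: WHAT TUNING CAN AND CANNOT REPAIR

### 6.1. The most informative scale

Let α → 0 and $\lambda\ge\lambda_*$, so that $c_0=1/4$. Define
$$Q(y)=\frac{J(y)}{y^2},\qquad k_*=\Big(\frac{2\alpha}3\Big)^{1/\alpha},\qquad r_*=\frac1{\sqrt N}\Big(\sqrt{\tfrac8{27}}\,e\alpha\Big)^{1/\alpha}.$$
Note that $s(k_*)=3/2$. Where $5/4\le s(y)\le7/4$, (6) gives $Q(y)\asymp e^{-2y^{-\alpha}}/(f(0)y^3)$. Writing $y=k_*e^z$ and using Stirling's formula, we obtain on this range
$$Q(y)\asymp Q(k_*)\exp\Big\{-\frac3\alpha(e^{-\alpha z}-1+\alpha z)\Big\},\qquad NQ(k_*)\asymp\frac{\sqrt\alpha}{r_*^2}.\tag{19}$$
The exponent lies between $-2\alpha z^2$ and $-\alpha z^2$. On the rest of $(0,y_0]$, (8) shows that $Q$ decreases geometrically with each octave away from this range. Hence
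$$N\int_0^{y_0}Q(y)\frac{dy}y\asymp r_*^{-2}.\tag{20}$$

In words, about $\alpha^{-1/2}$ octaves around $k_*$ carry comparable amounts of information. The next result shows that a myriad collects only a bounded number of these shares.

**Proposition 4.** *Let $\alpha\to0$ and $\lambda\ge\lambda_*$. Put $x=\max(r,k_*)$ and $\rho=(NQ(x))^{-1/2}$.*

(i) *The myriad with $k=x$ has rate $\rho$. For no nonrandom $k\in[0,\infty)$ does $\hat\beta_k/\rho$ tend to 0 in probability, even along a subsequence.*

(ii) *Some shift-equivariant estimator has a rate $o(\rho)$. Thus no myriad with nonrandom $k$ is rate-optimal.*

(iii) *If $\lambda>\lambda_*$, then $r_*$ is a barrier and is attained. The best myriad rate is $\rho\asymp\alpha^{-1/4}r_*$, attained at $k=k_*$. The mode-myriad has $r\gtrsim e^{c/\alpha}r_*$ for some $c>0$.*

*Proof.* We have $s(x)\to3/2$. The shape of $Q$ gives
$$\rho\lesssim(NQ(y))^{-1/2}\qquad(r\le y\le y_0),\tag{21}$$
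and in particular $\rho\lesssim r$.

For $k>0$, the bound $|\ell_k^{(j)}(y)|\le(j-1)!\,(k^2+y^2)^{-j/2}$ shows that $\operatorname{Var}L_k^{(j)}(b)\le C_Mk^{-2j}Nm_1(k)$ for $|b|\le Mk$ and $1\le j\le3$. Bounding a function by its value at 0 and the integral of its derivative, we get
$$E\sup_{|b|\le Mk}\big|L_k^{(j)}(b)-ND_k^{(j)}(b)\big|\le C_Mk^{-j}\sqrt{Nm_1(k)},\qquad j=1,2.\tag{22}$$

*Upper bound in (i).* Let $k=x$. Proposition 1 gives $\hat\beta_k=O_P(k)$. On $|b|\le Mk$, (5) gives $|D_k'(b)|\ge|b|\,m_2(k)/[(1+M^2)k^2]$. Since $L_k'(\hat\beta_k)=0$, (22) yields $\hat\beta_k=O_P(k/\sqrt{NJ(k)})=O_P(\rho)$.

*Lower bound in (i).* Pass to a subsequence on which $k/r$ has a limit in $[0,\infty]$.

Suppose the limit is finite and $\hat\beta_k/\rho\to0$. Then $\hat\beta_k/r\to0$. Apply (1) to a sample equal to $r(1+o_P(1))$, and use $0\le D_k\le D_0$, (9), and Property 5. This gives
$$n^{-1/2}[\Xi(0)-\Xi(r)]\le c_t+o_P(1).$$
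That is impossible, because the left side has a nondegenerate normal limit.

Suppose instead that $k/r\to\infty$, and put $y=\min(k,y_0)$. With probability tending to 1, at least a constant times $Nm_1(y)$ samples satisfy $y\le|Z_i|\le2y$. Each of them has $|\ell_k'(Z_i)|\ge y/(5k^2)$. Given the moduli of the samples, their signs are independent and symmetric. By the Paley–Zygmund inequality, with probability at least $3/16-o(1)$,
$$|L_k'(0)|\gtrsim yk^{-2}\sqrt{Nm_1(y)}.\tag{23}$$

If $k\le y_0$, then (2), (22), and $NJ(k)\ge1$ give $E\sup_{|b|\le k}|L_k''(b)|\lesssim Nm_2(k)/k^2$. Combine this with (23) and $L_k'(\hat\beta_k)=0$. With probability bounded away from 0, we get $|\hat\beta_k|\gtrsim k/\sqrt{NJ(k)}\gtrsim\rho$, by (21).

If $k>y_0$, use $|L_k''|\le N/k^2$. On the event (23), $|\hat\beta_k|\gtrsim y_0\sqrt{m_1(y_0)/N}$. This is much larger than ρ, since (6) and (10) give
$$\alpha^{-1}\big(y_0\sqrt{m_1(y_0)}\big)^\alpha\to4e^{-1/8}>3.5,\qquad\alpha^{-1}\big(\sqrt N\rho\big)^\alpha\to\tfrac23\sqrt{\lambda_*}<1.5.\tag{24}$$

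*Part (ii).* Let $k_j=2^jx$. By (8), $Q(k_j)/Q(x)\to1$ for each fixed $j$. We can therefore choose integers $q\to\infty$, with $\alpha q\to0$, such that
$$Q(k_j)\gtrsim Q(x)\qquad(q<j\le2q).\tag{25}$$
Summing over this range of $j$, put
$$\psi=\sum_jk_j^{1/2}\ell_{k_j}',\qquad A=\sum_jk_j^{-3/2}m_2(k_j).$$
Let $b$ be the mode-myriad of the first $\lfloor N/2\rfloor$ samples. By Proposition 1 and Property 2(a), $b=O_P(r)$. Using the remaining $N'$ samples, form the shift-equivariant estimator
$$T=b+\frac1{N'A}\sum_i\psi(Z_i-b).$$

By (5), $D_k'(b)=b\,m_2(k)k^{-2}(1-\vartheta)$ with $0\le\vartheta\le b^2/k^2$. The conditional bias of $T$ given $b$ is thus at most $4^{-q}|b|^3/x^2$. Since $NJ(x)=J(x)/J(r)\le(x/r)^4$, we have $\rho\ge r^2/x\ge r^3/x^2$. So the bias is $O_P(4^{-q}\rho)$.

The identity $\int\ell_k'\ell_{k'}'=\pi/(k+k')$ gives $\int\psi^2\lesssim q$. By (6), $m_1(k_j)\asymp f(0)k_j$, so (25) gives $A^2\gtrsim q^2f(0)Q(x)$. The conditional variance is therefore at most
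$$\frac{f(0)\int\psi^2}{N'A^2}\lesssim\frac{\rho^2}q.$$
Hence $T=O_P(\rho/\sqrt q)$.

*Part (iii).* Now $t>3/2$, so $x=k_*$ for large $N$, and (19) gives $\rho\asymp\alpha^{-1/4}r_*$. It also shows that $q=\lfloor\alpha^{-1/2}\rfloor$ satisfies (25), so $T$ has rate $r_*$.

Property 4 and (20) give $V(\theta)\lesssim\theta/r_*$ for $0\le\theta\le r_*$. By (15), $r_*$ is a barrier. Finally, the shape of $Q$ gives $Q(r)\lesssim e^{-2c/\alpha}Q(k_*)$ for some $c>0$, and $r=(NQ(r))^{-1/2}$. □

**Remark 1.** The empirical tuning $k=\sqrt{\alpha/(2-\alpha)}$ of [1] exceeds $y_0$ for small α. Under the assumptions of part (iii), (24) shows that its error exceeds $2^{1/\alpha}r_*$ with probability bounded away from 0.

### 6.2. The threshold

We can now drop the assumption that α and $N^\alpha$ converge.

**Proposition 5** (window-size threshold). *Consider i.i.d. symmetric α-stable noise along any sequence of pairs $(\alpha,N)$ with $0<\alpha\le2$ and $N\to\infty$. The mode-myriad is rate-optimal if and only if*
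$$\limsup N^\alpha<\frac{2e^2}3.$$

*Proof.* Suppose the condition holds, and let ρ be a rate of some shift-equivariant estimator. Every subsequence has a further subsequence to which Proposition 2 applies. Along it $\hat\beta_0/\rho$ is tight, so it is tight along the whole sequence.

Otherwise, choose a subsequence on which α converges and $N^\alpha\to\lambda\ge\lambda_*$. If α → 0, Proposition 4 supplies a rate that the mode-myriad lacks. If α has a positive limit, the sample median has rate $N^{-1/2}$, which the mode-myriad lacks by Proposition 3(iii). Off the subsequence, complete the competitor with any shift-equivariant estimator and any of its rates. □

**Example 1.** The critical length $(2e^2/3)^{1/\alpha}$ is about 24 for α = 0.5, about 590 for α = 0.25, and about $8\times10^6$ for α = 0.1. Since the results are asymptotic, these values are only a guide.

## 7. CONCLUSIONS

In symmetric α-stable noise, the optimality of the mode-myriad extends from fixed windows to windows of exponential length in 1/α, in the sense of rates, and it ends exactly at $N^\alpha=2e^2/3$. Below this threshold, an estimator with no parameters has the same rate as the best shift-equivariant estimator that knows the noise law. Above it, as α → 0, the information spreads over many scales, and the best nonrandom linearity parameter loses a factor of order $\alpha^{-1/4}$. The law of the mode-myriad changes type at two other values, $N^\alpha=e$ and $N^\alpha=e^3/2$. We have not determined the constant factor lost below the threshold. Unequal weights and data-dependent choices of $k$ also remain open.
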